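# The exact detection boundary for differences between layers in dynamic multiplex networks of growing latent dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baum, Sanna Passino and Gandy test whether the layers of a dynamic multiplex random dot product graph share their latent positions. They assume that the latent dimension $d$ is fixed and known and that all $d$ singular values are large. We determine what can be detected without these assumptions. Consider a directed network with independent edges, $n$ nodes, $K$ layers and $T$ time points, observed once. Measure the difference between layers by the sum of squared deviations of the connection probabilities from their layer average. If $d/\min(K,T)\to\infty$, the minimax detection boundary is
$$(1+o(1))\,\frac{K-1}{4K}\,d\,n\max(K,T),$$
up to the largest possible dimension $d=n\min(K,T)$. The lower bound hides one sender or one receiver in each latent dimension, and the main work is to show that asymptotically nothing more can be hidden. For every fixed $\varepsilon>0$, a polynomial-time test that does not know $d$ comes asymptotically within a factor $1+\varepsilon$ of the boundary. In the same regime, the minimax error for estimating the size of the difference is half the boundary.

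## 1 Introduction

A dynamic multiplex network records several types of connection among the same nodes over time, and a basic question is whether the types behave differently. Baum et al. (2025) answer it with a test based on a joint spectral embedding. They take the number of layers $K$, the number of time points $T$ and the latent dimension $d$ to be fixed. They also require $d$ to be known and the $d$ nonzero singular values of the probability matrix to be of order $n$. In terms of the sum of squares $D$ defined in Section 2, they prove consistency when $D/(n\log n)\to\infty$.

They note that interactions between layers and time can be absorbed into a larger latent dimension, and their simulations show that overestimating the dimension inflates the Type-I error. This raises the question of what a large dimension costs when any test is allowed.

We find that each dimension costs $\frac{K-1}{4K}\,n\max(K,T)$ units of $D$, to first order as $d/\min(K,T)\to\infty$. The lower bound is a short construction. The matching upper bound is harder, because it must cover every probability matrix of rank $d$, including those that cannot be estimated consistently. We obtain it from a test that compares the variation between layers with the amount of noise that the spectrum of the data can account for.

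Section 1.1 reviews earlier work and Section 2 sets up the problem. Section 3 gives the test and the main results, and Section 4 gives two examples. Proofs are in Appendix A.

### 1.1 Background and related literature

#### 1.1.1 Statistical testing for graphs

The closest work is Ghoshdastidar et al. (2020), on two samples of inhomogeneous random graphs. With one graph per sample, they show that squared Frobenius separation of order $n^2$ is needed, because a random graph cannot be told from a randomly chosen deterministic one (Theorem 4.1 of the arXiv version). Our lower bound applies their idea to $d-1$ rows or columns. Their operator norm test (Proposition 5.4) detects rank-$d$ differences of squared Frobenius norm of order $dn$. For two graphs, the *order* of our boundary therefore follows from their arguments. To our knowledge the exact constant is new even for two graphs, as are the test and the confidence bound that attain it.

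Chatterjee et al. (2023) and Dan (2026) give rates in other norms when replicates are available. For bounded rank, Tang et al. (2017) compare spectral embeddings, Jin et al. (2025) count signed four-cycles, and Brahma et al. (2026) find the minimax rate for testing equality of subspaces under signal strength conditions.

#### 1.1.2 Resolvent methods

Our analysis uses the Dyson equation for a non-centred matrix with a variance profile (Hachem et al., 2007), and we prove the version we need. The idea of reading noise variances from the diagonal of a resolvent appears in Landa and Kluger (2023) and Landa et al. (2026). There the signal is a low-rank perturbation with little effect on that diagonal. Here its rank may be proportional to the size of the matrix, and its effect determines the constant.

## 2 Problem setting

Let $n,K\ge2$ and $T\ge1$, and write $N=n\min(K,T)$ and $M=n\max(K,T)$.

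**Definition 2.1** (DMPRDPG; Baum et al., 2024, 2025). Let $\mathbf P\in[0,1]^{nK\times nT}$ have $n\times n$ blocks $\mathbf P^{k,t}$. We observe independent variables $\mathbf A^{k,t}_{ij}\sim\mathrm{Bernoulli}(\mathbf P^{k,t}_{ij})$ for $i\ne j$, set $\mathbf A^{k,t}_{ii}=0$, and arrange them in a matrix $\mathbf A$ of the same shape. This is a dynamic multiplex random dot product graph of dimension $d$ if $\mathbf P^{k,t}=\mathbf X^k\mathbf Y^{t\top}$ with $\mathbf X^k,\mathbf Y^t\in\mathbb R^{n\times d}$, that is, if $\operatorname{rank}\mathbf P\le d$. For $1\le d\le N$, let $\mathcal P_d$ be the set of such $\mathbf P$.

With $\bar{\mathbf P}^t=K^{-1}\sum_k\mathbf P^{k,t}$, the difference between layers is
$$D(\mathbf P)=\sum_{k,t}\sum_{i\ne j}\big(\mathbf P^{k,t}_{ij}-\bar{\mathbf P}^t_{ij}\big)^2 .$$
The null hypothesis $H_0:\mathbf X^1=\dots=\mathbf X^K$ implies $D(\mathbf P)=0$. Under the assumptions of Baum et al. (2025), $D(\mathbf P)$ is of order $n\sum_k\|\mathbf X^k-\bar{\mathbf X}\|_F^2$, up to an additive $O(n)$ from the diagonals. Their power condition $K^{-1}\sum_k\|\mathbf X^k-\bar{\mathbf X}\|_F=\omega(\sqrt{\log n})$ thus reads $D(\mathbf P)=\omega(n\log n)$.

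**Definition 2.2** (Detection boundary). Fix $\alpha\in(0,1/2)$. The boundary $\rho_d$ is the infimum of those $\rho$ for which some test has level at most $\alpha$ at every null in $\mathcal P_d$ and power at least $1-\alpha$ at every $\mathbf P\in\mathcal P_d$ with $D(\mathbf P)\ge\rho$.

We compare $\rho_d$ with
$$\beta_d=\frac{K-1}{4K}\,(d-1)(n-1)\max(K,T).$$

## 3 Methods and results

Given $\varepsilon\in(0,1]$, choose $\kappa\in(0,1/4]$ with $(1-2\kappa)^{-2}\le1+\varepsilon$, and put
$$\tau^2=\frac{1-2\kappa}{M},\qquad \lambda=100\kappa^{-6},\qquad \delta=\frac{\kappa}{20\lambda}.$$
Let $Z=2\mathbf A-\mathbf 1\mathbf 1^\top$, transposed if $K>T$. Then $Z$ is an $N\times M$ matrix of independent signs. We index its rows by $r$ and its columns by $c$.

The entries of $Z$ fall into *cells*. The cell $(i,j,t)$ consists of the $K$ entries $Z_1,\dots,Z_K$ that describe the pair $(i,j)$ at time $t$. Its sample variance is
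$$V=1-\frac1{K(K-1)}\sum_{k\ne l}Z_kZ_l\ \ge0 .$$
Let $V_{rc}$ be the sample variance of the cell containing the entry $(r,c)$, and set
$$\tilde a_r=1-\tau^2\sum_cV_{rc},\qquad \hat a_r=\max(\tilde a_r,\kappa).$$
For positive vectors $a\in\mathbb R^N$ and $b\in\mathbb R^M$, define
$$J(Z)=\tau\begin{pmatrix}0&Z\\-Z^\top&0\end{pmatrix},\qquad F(a,b)=\log\det\{\operatorname{diag}(a,b)+J(Z)\},$$
$$\Lambda(a)=\max_{b\in[\kappa,1]^M}\Big\{F(a,b)-\sum_cb_c\Big\},\qquad \Gamma(a,u)=\Lambda(a+u)-\Lambda(a)-\sum_r\log(1+u_r).$$
The test statistic is
$$\Psi=\max_{u\in[0,1]^N}\Big\{\Gamma(\hat a,u)-\lambda\|u-\delta\mathbf 1\|^2\Big\}+\|\hat a-\tilde a\|_1 .\tag{1}$$
By Lemma A.1, both maximisations are smooth and strongly concave, with condition numbers that depend only on $\kappa$. Projected gradient ascent therefore approximates $\Psi$ to any fixed accuracy in polynomial time. No embedding dimension is chosen.

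The idea is as follows. The maximisation over $b$ equalises the influence of the columns. The derivative of $\Lambda$ in $a_r$ is then roughly
$$\frac{1-h_r}{a_r+\text{noise variance of row }r\text{ of }\tau Z},$$
where the $h_r\in[0,1]$ are leverage scores of the signal. Under the null, the denominator is close to one at $a=\hat a$, so $\Gamma$ is small or negative. Differences between layers make the $V_{rc}$ overstate the noise, which lowers the denominators. The leverage scores sum to about $d$ at most, so they can offset only that much of the overstatement.

### 3.1 Key results

**Theorem 3.1** (Lower bound). *Let $2\le d\le N$ and $x>1$. Suppose a test has level at most $\alpha$ at the null $\mathbf P_0=\frac12\mathbf 1\mathbf 1^\top$. Then its power is at most $\alpha/(1-x^{-2})$ at some $\mathbf P\in\mathcal P_d$ with $D(\mathbf P)\ge\beta_d-x\sqrt{\beta_d}$.*

**Theorem 3.2** (Upper bound). *There are constants $C_0$ and $C$, depending only on $\varepsilon$ and $\alpha$, such that for all $n,K,T$ and $d$:*

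1. *if $D(\mathbf P)=0$, then $\mathbb P(\Psi>C_0)\le\alpha$, whatever the rank of $\mathbf P$;*
2. *if $\mathbf P\in\mathcal P_d$ and $D(\mathbf P)\ge(1+\varepsilon)\beta_d+CnKT$, then $\mathbb P(\Psi>C_0)\ge1-\alpha$.*

In Theorem 3.1, choose $x$ with $\alpha/(1-x^{-2})<1-\alpha$. The two theorems then give
$$\beta_d-x\sqrt{\beta_d}\le\rho_d\le(1+\varepsilon)\beta_d+CnKT.$$
Since $\beta_d/(nKT)\ge(d-1)/\{16\min(K,T)\}$, this determines the boundary.

**Corollary 1.** *Along any sequence $(n,K,T,d)$ with $d\le N$ and $d/\min(K,T)\to\infty$,*
$$\frac{\rho_d}{n^2KT}=(1+o(1))\,\frac{K-1}{4K}\cdot\frac{d}{n\min(K,T)} .$$
*For fixed $K$, $T$ and $d\ge2$, the boundary $\rho_d$ is of order $n$ as $n\to\infty$.*

The left side is the smallest detectable mean squared difference per entry. It is linear in the fraction of full rank used by the model, and it stops improving with $T$ once $T\ge K$.

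For fixed $K,T,d$, Theorem 3.2 removes the logarithm, both regularity assumptions and the knowledge of $d$ from the power guarantee of Baum et al. (2025). Theorem 3.1 does not show that their rate is optimal *under* their assumptions, because the hard matrices violate their singular value condition. For fixed $K$ and $T$ that condition cannot hold as $d\to\infty$, since the $d$th singular value satisfies $d\,\sigma_d(\mathbf P)^2\le n^2KT$.

Theorem 3.2 rests on two inequalities for a deterministic version of $\Gamma$. Define $\Lambda^\circ$ and $\Gamma^\circ$ like $\Lambda$ and $\Gamma$, with $\mathbb EF$ in place of $F$. Put
$$\Theta=\mathbb EZ,\qquad S_{rc}=\tau^2(1-\Theta_{rc}^2),\qquad a^*_r=1-\sum_cS_{rc}\in[2\kappa,1],$$
and let $d'=d+1+4\kappa^{-2}\min(K,T)$.

**Theorem 3.3.** *There is a constant $C$, depending only on $\kappa$, with the following properties.*

1. *For every $\mathbf P$ and every $u\in[0,1]^N$, we have $\Gamma^\circ(a^*,u)\le C$.*
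2. *For every $\mathbf P\in\mathcal P_d$ and $a\in[\kappa,1]^N$, with $s=a^*-a$ and $u=\delta(\mathbf 1-s)$,*
$$\Gamma^\circ(a,u)\ge\frac{\delta}{1+\delta}\sum_rs_r+\frac{\delta^2}{9}\|s\|^2-\delta d'-C .$$

### 3.2 Estimating the size of the difference

The same inequalities give a lower confidence bound for $D(\mathbf P)$. It is valid at every rank, and its accuracy adapts to the rank.

**Theorem 3.4.** *There are a statistic $L$, not depending on $d$, and a constant $C$, depending only on $\varepsilon$ and $\alpha$, such that for every $d$ and every $\mathbf P\in\mathcal P_d$,*
$$\mathbb P\big\{L\le D(\mathbf P)\le L+(1+\varepsilon)\beta_d+CnKT\big\}\ge1-\alpha .$$
*Conversely, for $2\le d\le N$, $x>1$ and any estimator $\hat D$,*
$$\sup_{\mathbf P\in\mathcal P_d}\mathbb P\Big\{|\hat D-D(\mathbf P)|\ge\tfrac12\big(\beta_d-x\sqrt{\beta_d}\big)\Big\}\ge\tfrac12(1-x^{-2}).$$

Taking $\hat D=L+\beta_d/2$ and letting $\varepsilon\to0$ shows that the minimax error at confidence $1-\alpha$ is $(\frac12+o(1))\beta_d$ when $d/\min(K,T)\to\infty$. We do not claim that $L$ can be computed in polynomial time.

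## 4 Examples

**Hiding a difference near any null.** The obstruction in Theorem 3.1 is not special to probability $1/2$. Take a null $\mathbf P'$ of rank $d_0$ and let $\Omega$ be a union of $d-d_0$ rows and columns. Replace each entry $\mathbf P'_e$ with $e\in\Omega$ by an independent $\mathrm{Bernoulli}(\mathbf P'_e)$ draw. The resulting random matrix lies in $\mathcal P_d$, and the data have exactly their null distribution. Yet $D$ has mean $\frac{K-1}{K}\sum_e\mathbf P'_e(1-\mathbf P'_e)$, where the sum runs over the entries of $\Omega$ that are not loops.

**Two earlier statistics above the boundary.** Let $K=2$, $T=1$ and $n=4\ell$, and let $H$ be a Hadamard matrix of order $\ell$. Put $W=H\otimes\mathbf 1_{2\times2}$ and $W_\pm=(\mathbf 1\mathbf 1^\top\pm W)/2$, and take
$$\mathbf P^{1,1}=\begin{pmatrix}0&W_+\\W_+&0\end{pmatrix},\qquad \mathbf P^{2,1}=\begin{pmatrix}0&W_-\\W_-&0\end{pmatrix}.$$
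The columns of $\mathbf P$ come in equal pairs, so $\mathbf P\in\mathcal P_{n/2}$. Also $D(\mathbf P)=n^2/4>2\beta_{n/2}$, so the test (1) with $\varepsilon<1$ rejects for large $n$.

The difference $\Delta=\mathbf A^{1,1}-\mathbf A^{2,1}$ has $n/2$ nonzero singular values, all equal to $\sqrt n$. Under $\mathbf P_0$, the Marchenko–Pastur law gives it the larger norm $\|\Delta\|\ge(1-o_{\mathbb P}(1))\sqrt{2n}$. The signed four-cycle count of Jin et al. (2025) equals
$$\operatorname{tr}\{(\Delta\Delta^\top)^2\}-\sum_i\|\Delta_{i\cdot}\|^4-\sum_j\|\Delta_{\cdot j}\|^4+\sum_{i,j}\Delta_{ij}^4=\frac{n^3}2-\frac{n^3}4-\frac{n^3}4+\frac{n^2}2=\frac{n^2}2 .$$
Under $\mathbf P_0$ this count has mean zero and variance $(1+o(1))n^4/4$. So at twice the boundary, the operator norm is below its null value and the cycle count is only one null standard deviation from zero.

## 5 Conclusion

When $d/\min(K,T)\to\infty$, an asymptotically optimal way to hide a difference between layers is to spend each latent dimension on one row or one column of the unfolded matrix, whichever is longer. This fixes both the detection boundary and the estimation error.

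The results concern directed graphs with independent edges and unrestricted probabilities. The upper bounds remain valid for sparse graphs, but we do not claim that they are sharp there. The constants $C_0$ and $C$ are large and have not been optimised, so practical use of (1) would need a separate calibration.

## A Proofs

Throughout, $C$ denotes a constant that depends only on $\kappa$ and $\alpha$ and may change from line to line. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Indices $p,q$ run over the disjoint union of the rows and the columns. We regard $S$ as a symmetric matrix on this index set, equal to zero when $p$ and $q$ lie on the same side. For $\eta=(a,b)$, let
$$R=\{\operatorname{diag}\eta+J(Z)\}^{-1},\qquad g=(R_{pp})_p=\nabla F,\qquad m=\mathbb Eg .$$

### A.1 Intermediate results

Let $B$ be a real $N\times M$ matrix and let $G=\{\operatorname{diag}w+J(B)\}^{-1}$. Since $J(B)$ is skew-Hermitian,
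$$\|G\|\le1/\min_p\operatorname{Re}w_p\tag{2}$$
for complex $w$ with positive real parts. Now let $w$ be real and positive, and write $\operatorname{diag}w=\operatorname{diag}(W_1,W_2)$. The diagonal blocks of $G$ are
$$(W_1+\tau^2BW_2^{-1}B^\top)^{-1}\quad\text{and}\quad(W_2+\tau^2B^\top W_1^{-1}B)^{-1}.\tag{3}$$
A positive definite matrix $\Sigma$ satisfies $(\Sigma^{-1})_{cc}\ge1/\Sigma_{cc}$. Hence
$$0<G_{pp}\le\frac1{w_p},\qquad \frac1{G_{cc}}\le w_c+\tau^2\sum_r\frac{B_{rc}^2}{w_r}.\tag{4}$$

**Lemma A.1.** *Let $a\in[\kappa,2]^N$. The maximisers $b(a)$ and $b^\circ(a)$ defining $\Lambda$ and $\Lambda^\circ$ are unique and $128\kappa^{-4}$-Lipschitz, and*
$$\|b(a)-b^\circ(a)\|\le128\kappa^{-2}\,\|(g-m)(a,b^\circ(a))\|.$$
*The gradients of $\Lambda$ and $\Lambda^\circ$ are $129\kappa^{-6}$-Lipschitz. At the point $(a,b^\circ(a))$ we have $\partial_r\Lambda^\circ=m_r$ and $\kappa/2\le m_c\le1$, and $m_c<1$ only if $b^\circ_c(a)=\kappa$.*

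*Proof.* The second derivative of $F$ in a direction $z$ is $-\operatorname{tr}\{(R\operatorname{diag}z)^2\}$. By (2), $\nabla F$ is therefore $\kappa^{-2}$-Lipschitz.

Let $\Sigma=\operatorname{diag}b+\tau^2Z^\top(\operatorname{diag}a)^{-1}Z$, so that $\Sigma_{cc}\le1+1/\kappa\le2/\kappa$. The Hessian of $F$ in $b$ is $-\Sigma^{-1}\odot\Sigma^{-1}$, where $\odot$ is the entrywise product. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $8/\kappa$. Then $\Pi_{cc}\le1/4$ and $\Sigma^{-1}\succeq\frac\kappa8(I-\Pi)$. By the Schur product theorem,
$$\Sigma^{-1}\odot\Sigma^{-1}\succeq\frac{\kappa^2}{64}\,(I-2I\odot\Pi+\Pi\odot\Pi)\succeq\frac{\kappa^2}{128}I .$$
Both bounds pass to $\mathbb EF$.

Suppose $f_1$ is $\mu$-strongly concave and $b_1,b_2$ maximise $f_1,f_2$ over the same convex set. Adding the first-order conditions gives $\mu\|b_1-b_2\|\le\|\nabla f_1(b_2)-\nabla f_2(b_2)\|$. This proves the claims on the maximisers, and the envelope theorem gives the claims on the gradients.

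Finally, (4) gives $\kappa/2\le m_c\le1/b_c$. The first-order conditions give $m_c\le1$ if $b_c<1$, and $m_c\ge1$ if $b_c>\kappa$. ∎

A superscript $e$ means that the sign of the entry $Z_e$ is flipped. We use Theorem 6.7 of Boucheron et al. (2013), applied to $\pm f$, in the following form. If a real function $f$ of independent signs satisfies $\sum_e(f-f^e)^2\le v$ everywhere, then $\mathbb P(|f-\mathbb Ef|>x)\le2e^{-x^2/(2v)}$. Integrating the tail gives
$$\operatorname{Var}f\le4v,\qquad \mathbb E\exp\{(f-\mathbb Ef)^2/(4v)\}\le3.\tag{5}$$

**Lemma A.2.** *If $\operatorname{Re}\eta_p\ge\kappa/2$ for all $p$, then for every fixed matrix $U$,*
$$\sum_e|\operatorname{tr}\{U(R^e-R)\}|^2\le C\|U\|_F^2/M.$$
*If $\eta$ is also real, then $\sum_e(F^e-F)^2\le C$.*

*Proof.* Flipping $e=(r,c)$ adds $E=\pm2\tau(\mathbf e_r\mathbf e_c^\top-\mathbf e_c\mathbf e_r^\top)$ to $J(Z)$, and
$$R^e-R=-RER+RER^eER.$$
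The matrix $ER^eE$ is supported on $\{r,c\}^2$ and has entries $O(\tau^2)$. With $U'=RUR$, it follows that
$$|\operatorname{tr}\{U(R^e-R)\}|\le C\tau(|U'_{rc}|+|U'_{cr}|)+C\tau^2(|U'_{rr}|+|U'_{cc}|).$$
The sum of squares is at most $C(\tau^2+M\tau^4)\|U'\|_F^2\le C\|U\|_F^2/M$.

For $F$, Taylor's formula along $J(Z)+\theta E$ and (2) give $|F^e-F|\le2\tau(|R_{rc}|+|R_{cr}|)+C\tau^2$. The sum of squares is at most $C\tau^2\|R\|_F^2+C\tau^4NM\le C$. ∎

**Lemma A.3** (Dyson equation). *Let $\eta\in[\kappa,2]^{N+M}$, $w=\eta+Sm$ and $G=\{\operatorname{diag}w+J(\Theta)\}^{-1}$. Then $\|\mathbb ER-G\|_F\le CM^{-1/2}$.*

*Proof.* For any function $f$ of $Z$,
$$\mathbb E\{(Z_e-\Theta_e)f\}=\tfrac12(1-\Theta_e^2)\,\mathbb E\{Z_e(f-f^e)\}.$$
Let $e$ be the entry joining $p$ and $q$, and write $J(Z)_{pq}=\varsigma\tau Z_e$ with $\varsigma=\pm1$. The identity $R-R^e=R^eER$ gives
$$(R-R^e)_{q\cdot}=2\varsigma\tau Z_e\,(R^e_{qq}R_{p\cdot}-R^e_{qp}R_{q\cdot}).\tag{6}$$
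Combining the two displays,
$$\mathbb E\{J(Z-\Theta)R\}=\mathbb E\{(\operatorname{diag}z-U)R\},\qquad z_p=\sum_qS_{pq}R^e_{qq},\quad U_{pq}=S_{pq}R^e_{qp},$$
where $e$ depends on $(p,q)$. Taking expectations in $\{\operatorname{diag}\eta+J(Z)\}R=I$ now yields
$$I=G^{-1}\,\mathbb ER+\mathbb E[\{\operatorname{diag}(z-Sm)-U\}R].$$
By (2), $\|\mathbb ER-G\|_F\le\kappa^{-2}\,\mathbb E(\|z-Sm\|+\|U\|_F)$.

By (6), $|R^e_{qp}|\le|R_{qp}|+C\tau$. Hence $\|U\|_F\le\tau^2(\|R\|_F+C\tau M)\le CM^{-1/2}$.

Again by (6), $|R^e_{qq}-R_{qq}|\le C\tau(|R_{qp}|+|R_{pq}|+\tau)$. The rows and columns of $R$ have bounded norm, so
$$|z_p-(Sg)_p|\le C\tau^3(\sqrt M+M\tau)\le C/M.$$
Lemma A.2 and (5) give $\operatorname{Var}\{(Sg)_p\}\le C\sum_qS_{pq}^2/M\le C/M^2$. Therefore $\mathbb E\|z-Sm\|^2\le C/M$. ∎

**Lemma A.4.** *With probability at least $1-\alpha/2$, for all $a\in[\kappa,1]^N$ and $u\in[0,1]^N$,*
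$$|\Gamma(a,u)-\Gamma^\circ(a,u)|\le C\,(1+\|a-a^*\|+\|u-\delta\mathbf 1\|).$$

*Proof.* We first bound $\|g-m\|$ uniformly on the box $\mathcal B=[\kappa,2]^{N+M}$. Fix a real unit vector $z$ and put $f(\eta)=\operatorname{Re}\sum_pz_p\{g_p(\eta)-m_p(\eta)\}$. This function is harmonic in each coordinate on the right half-plane.

The disc with centre $2$ and radius $2-\kappa/2$ lies in $\{\operatorname{Re}\ge\kappa/2\}$, and its Poisson kernel at points of $[\kappa,2]$ is at most $8/\kappa$. Let $\nu$ be the uniform distribution on the product of the $N+M$ boundary circles, and let $v=C/M$ be the bound from Lemma A.2. Poisson's formula and Jensen's inequality give
$$\sup_{\mathcal B}e^{f^2/(4v)}\le(8/\kappa)^{2M}\int e^{f^2/(4v)}\,d\nu .$$
By (5), the right side has mean at most $3(8/\kappa)^{2M}$. Apply Markov's inequality and take a union bound over a $\frac12$-net of unit vectors $z$, of size at most $5^{2M}$. This gives
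$$\mathbb P\Big(\sup_{\mathcal B}\|g-m\|>2x\Big)\le3(40/\kappa)^{2M}e^{-Mx^2/C},$$
which is at most $\alpha/4$ for a large constant $x$. Off this event, $\xi=F-\mathbb EF$ is $C$-Lipschitz on $\mathcal B$.

By Lemma A.2 and (5), with probability at least $1-\alpha/4$ we also have $|\xi(a^0,b^\circ(a^0))|\le C$ for both $a^0=a^*$ and $a^0=a^*+\delta\mathbf 1$. For any $a\in[\kappa,2]^N$,
$$\xi(a,b^\circ(a))\le\Lambda(a)-\Lambda^\circ(a)\le\xi(a,b(a)).$$
By Lemma A.1, both arguments of $\xi$ lie within $C(1+\|a-a^0\|)$ of $(a^0,b^\circ(a^0))$. So $|\Lambda(a)-\Lambda^\circ(a)|\le C(1+\|a-a^0\|)$. Apply this to $a$ with $a^0=a^*$, and to $a+u$ with $a^0=a^*+\delta\mathbf 1$. ∎

**Lemma A.5.** *Let $\tilde s=a^*-\tilde a$ and $Q=\frac{4K}{K-1}\tau^2D(\mathbf P)$. Then*
$$\sum_r\mathbb E\tilde s_r=Q,\qquad \|\mathbb E\tilde s\|^2\le10Q,\qquad \operatorname{Var}\langle z,\tilde s\rangle\le4\|z\|^2/M\quad(z\in\mathbb R^N).$$
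*In particular, $\operatorname{Var}(\sum_r\tilde s_r)\le4$ and $\mathbb E\|\tilde s-\mathbb E\tilde s\|^2\le4$.*

*Proof.* Consider a cell with means $\Theta_1,\dots,\Theta_K$ and average $\bar\Theta$, and put $\omega=\sum_k(\Theta_k-\bar\Theta)^2\le K$. The values $\omega$ sum to $4D(\mathbf P)$ over all cells. Direct calculation gives
$$y_k:=\mathbb EV-\operatorname{Var}Z_k=\Theta_k^2-\bar\Theta^2+\frac{\omega}{K(K-1)} .$$
Hence $\sum_ky_k=K\omega/(K-1)$. Since $|\Theta_k^2-\bar\Theta^2|\le2|\Theta_k-\bar\Theta|$, we also have $\sum_ky_k^2\le8\omega+2\omega\le10\sum_ky_k$. Now $\mathbb E\tilde s_r=\tau^2\sum_cy_{rc}$. Summing gives the first claim, and Cauchy–Schwarz gives the second.

Flipping one entry changes $V$ by at most $4/K$, so $\operatorname{Var}V\le4/K$ by the Efron–Stein inequality. Let $r(e)$ be the row of the entry $e$. The cells are independent, so
$$\operatorname{Var}\langle z,\tilde s\rangle\le\frac{4\tau^4}K\sum_{\text{cells}}\Big(\sum_{e\in\text{cell}}z_{r(e)}\Big)^2\le4\tau^4M\|z\|^2\le\frac{4\|z\|^2}{M}.\qquad∎$$

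### A.2 Proof of Theorem 3.3

At each point of a segment from $a$ to $a+u$ we take $b=b^\circ$, with $m$, $w$ and $G$ as in Lemma A.3. Since $\|u\|\le\sqrt M$, Lemmas A.1 and A.3 give
$$\Big|\Lambda^\circ(a+u)-\Lambda^\circ(a)-\int_0^1\sum_ru_rG_{rr}\,d\theta\Big|\le C,\tag{7}$$
where $G$ is evaluated at $a+\theta u$.

*Part 1.* We always have $\Gamma^\circ\le N/\kappa$, so we may assume that $M$ exceeds a constant depending on $\kappa$. We claim that $m_c=1$ for every column $c$ at the point $a^*+\theta u$.

Let $\gamma=\min_cm_c\in[\kappa/2,1]$, and let $\zeta=CM^{-1/2}$ be the bound in Lemma A.3. For every row,
$$w_r\ge a^*_r+\gamma(1-a_r^*)\ge\gamma,$$
so $m_r\le1/\gamma+\zeta$ by (4). Suppose that $\gamma=m_c<1$. Then $b_c=\kappa$ by Lemma A.1. Using (4), $S_{rc}+\tau^2\Theta_{rc}^2=\tau^2$ and $\tau^2N\le1-2\kappa$, we get
$$\frac1{G_{cc}}\le\kappa+\sum_rS_{rc}m_r+\sum_r\frac{\tau^2\Theta_{rc}^2}{w_r}\le\kappa+\frac{1-2\kappa}\gamma+\zeta\le\frac1\gamma-\kappa+\zeta .$$
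On the other hand,
$$\frac1{G_{cc}}\ge\frac1{\gamma+\zeta}\ge\frac1\gamma-\frac{4\zeta}{\kappa^2}.$$
These bounds contradict each other for large $M$, which proves the claim.

It follows that $w_r=1+\theta u_r$, so $G_{rr}\le1/(1+\theta u_r)$. The integral in (7) is then at most $\sum_r\log(1+u_r)$, which proves Part 1.

*Part 2.* Here $|s_r|\le1$ and $\delta\le1/2$, so $u\in[0,1]^N$. Put $h_r=1-w_rG_{rr}\in[0,1]$. By (3),
$$\sum_rh_r=\sum_l\frac{\mu_l^2}{1+\mu_l^2},$$
where $\mu_1\ge\mu_2\ge\cdots$ are the singular values of $\tau W_1^{-1/2}\Theta W_2^{-1/2}$.

Up to transposition, $\Theta$ agrees with $2\mathbf P-\mathbf 1\mathbf 1^\top$ except in the $nKT$ loop entries, where they differ by at most $2$. The latter matrix has rank at most $d+1$. Since $w\ge\kappa$, the Eckart–Young theorem gives
$$\sum_{l>d+1}\mu_l^2\le4\kappa^{-2}\tau^2nKT\le4\kappa^{-2}\min(K,T).$$
Thus $\sum_rh_r\le d'$.

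Because $m_c\le1$, at the point $a+\theta u$ we have
$$w_r\le a_r+\theta u_r+1-a^*_r=(1+\theta\delta)(1-s_r).$$
Consequently
$$\sum_ru_rG_{rr}=\sum_r\frac{\delta(1-s_r)(1-h_r)}{w_r}\ge\frac{\delta\,(N-d')}{1+\theta\delta}.$$
Integrating and using (7),
$$\Gamma^\circ(a,u)\ge-d'\log(1+\delta)-\sum_r\log\Big(1-\frac{\delta s_r}{1+\delta}\Big)-C .$$
Part 2 follows from $-\log(1-x)\ge x+x^2/4$ for $|x|\le1/3$. ∎

### A.3 Proof of Theorem 3.1

Let $\Omega$ consist of $d-1$ rows of $\mathbf P$ if $T\ge K$, and of $d-1$ columns otherwise. Draw the entries of $\mathbf P$ in $\Omega$ independently and uniformly from $\{0,1\}$, and set all other entries to $1/2$. Then $\mathbf P-\mathbf P_0$ has rank at most $d-1$, so $\mathbf P\in\mathcal P_d$. After averaging over $\mathbf P$, the observed entries are independent fair coins, exactly as under $\mathbf P_0$.

A cell with $i\ne j$ that has $\ell$ entries in $\Omega$ contributes $\frac14\{\ell-K^{-1}(\chi_1+\dots+\chi_\ell)^2\}$ to $D(\mathbf P)$, where the $\chi$'s are independent uniform signs. This has mean $\frac{K-1}{4K}\ell$. Its variance is $\ell(\ell-1)/(8K^2)$, which is at most the mean. The cells are independent, and their values of $\ell$ sum to $(d-1)(n-1)\max(K,T)$. So $D(\mathbf P)$ has mean $\beta_d$ and variance at most $\beta_d$.

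By Chebyshev's inequality, the event $\{D(\mathbf P)\ge\beta_d-x\sqrt{\beta_d}\}$ has probability at least $1-x^{-2}$. The power averaged over $\mathbf P$ equals the rejection probability at $\mathbf P_0$, which is at most $\alpha$. Hence some $\mathbf P$ in this event has power at most $\alpha/(1-x^{-2})$. ∎

### A.4 Proof of Theorem 3.2

We work on the event of Lemma A.4.

*Level.* Let $D(\mathbf P)=0$, so that $\mathbb E\tilde s=0$, and put $s=a^*-\hat a$. Since $a_r^*\ge2\kappa$,
$$\|s\|\le\|\tilde s\|,\qquad \|\hat a-\tilde a\|_1\le\sum_r(\tilde s_r-\kappa)_+\le\frac{\|\tilde s\|^2}{4\kappa}.$$
The deterministic vector $z=\nabla\Lambda^\circ(a^*+\delta\mathbf 1)-\nabla\Lambda^\circ(a^*)$ has entries bounded by $1/\kappa$. By Lemma A.5, with probability at least $1-\alpha/2$ both $\|\tilde s\|$ and $|\langle z,\tilde s\rangle|$ are at most $C$. Then $\|s\|$, $\|\hat a-\tilde a\|_1$ and $|\langle z,s\rangle|$ are all at most $C$.

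Since $\nabla\Lambda^\circ$ is Lipschitz,
$$\Gamma^\circ(\hat a,u)\le\Gamma^\circ(a^*,u)-\langle z,s\rangle+C\|s\|\,(\|s\|+\|u-\delta\mathbf 1\|).$$
Part 1 of Theorem 3.3 and Lemma A.4 now give $\Gamma(\hat a,u)\le C(1+\|u-\delta\mathbf 1\|)$ for all $u$. The penalty in (1) absorbs the linear term. So $\Psi\le C_0$ with probability at least $1-\alpha$.

*Power.* Put $s=a^*-\hat a$ again, and take $u=\delta(\mathbf 1-s)$ in (1). The error in Lemma A.4 is at most $C(1+\|s\|)$, and the quadratic term in Part 2 of Theorem 3.3 absorbs it. Since $\sum_r\tilde s_r=\sum_rs_r+\|\hat a-\tilde a\|_1$ and $\|s\|\le\|\tilde s\|$, we obtain
$$\Psi\ge\frac\delta{1+\delta}\sum_r\tilde s_r-\lambda\delta^2\|\tilde s\|^2-\delta d'-C .$$
By Lemma A.5, with probability at least $1-\alpha/2$ we have $\sum_r\tilde s_r\ge Q-C$ and $\|\tilde s\|^2\le20Q+C$. Using $20\lambda\delta=\kappa$ and $\delta\le\kappa$,
$$\Psi\ge\delta\{(1-2\kappa)Q-d'\}-C\ge\delta\Big\{\frac{4K\,D(\mathbf P)}{(1+\varepsilon)(K-1)M}-d'\Big\}-C .$$
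So $\Psi>C_0$ once $D(\mathbf P)\ge(1+\varepsilon)\frac{K-1}{4K}M(d'+C)$, for a larger constant $C$. Finally, $M\min(K,T)=nKT$ and $d\max(K,T)\le nKT$, so
$$\frac{K-1}{4K}\,M(d'+C)\le\beta_d+C'nKT\tag{8}$$
for a constant $C'$ depending only on $\kappa$ and $\alpha$. ∎

### A.5 Proof of Theorem 3.4

By Lemma A.4 and Part 1 of Theorem 3.3, there is a constant $C_1$ such that, on the event of that lemma, $a^*$ belongs to the compact set
$$\mathcal A=\big\{a\in[\kappa,1]^N:\ \Gamma(a,u)\le C_1(1+\|u-\delta\mathbf 1\|)\text{ for all }u\in[0,1]^N\big\}.$$
By Lemma A.5, there is a constant $C_2$ such that $|\sum_r\tilde s_r-Q|\le C_2$ with probability at least $1-\alpha/2$. Define
$$L=\frac{K-1}{4K\tau^2}\Big\{\min_{a\in\mathcal A}\sum_r(a_r-\tilde a_r)-C_2\Big\},$$
with $L=0$ if $\mathcal A$ is empty. On both events, taking $a=a^*$ shows that $L\le D(\mathbf P)$.

For any $a\in\mathcal A$, put $s=a^*-a$ and $u=\delta(\mathbf 1-s)$. Part 2 of Theorem 3.3 and Lemma A.4 give
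$$\frac\delta{1+\delta}\sum_rs_r+\frac{\delta^2}9\|s\|^2-\delta d'\le C(1+\|s\|).$$
Hence $\sum_rs_r\le(1+\delta)d'+C$, and so $\sum_r(a_r-\tilde a_r)\ge Q-(1+\delta)d'-C$. Since $(1+\delta)/(1-2\kappa)\le1+\varepsilon$, inequality (8) yields $D(\mathbf P)\le L+(1+\varepsilon)\beta_d+CnKT$.

For the converse, let $y=\frac12(\beta_d-x\sqrt{\beta_d})$, and let $\pi$ be the probability that $\hat D\ge y$ under $\mathbf P_0$. At $\mathbf P_0$, the error is at least $y$ with probability at least $\pi$. Under the random $\mathbf P$ of Section A.3 the data have the same law. So with probability at least $1-\pi-x^{-2}$, both $\hat D<y$ and $D(\mathbf P)\ge2y$. The larger of $\pi$ and $1-\pi-x^{-2}$ is at least $\frac12(1-x^{-2})$. ∎
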